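\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{amsthm}

\title{Distribution-Free Error Bounds\\ for the State Vector Growth Rate\\ in Max-Plus Systems with I.I.D.\ Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\maketitle

\begin{abstract}
Max-plus linear systems whose $(n\times n)$-matrices have independent and identically distributed real entries are examined. We prove that, whatever the distribution, a product of $m$ matrices fails to have rank one with probability at most $5n^{2}e^{-m/\tau}$, where $\tau=O(n\ln^{3}n)$. When the entries have a finite mean, it follows that the difference of two successive mean norms approaches the growth rate of the state vector at the same exponential rate. An example with entries $0$ and $1$ shows that, in both results, $\tau$ cannot be of smaller order than $n/\ln^{2}n$.
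\end{abstract}

\section{Introduction}

The mean growth rate $\lambda$ of the state vector is the basic performance measure of a stochastic max-plus linear system \cite{BCOQ}. Since it is rarely available in closed form, it is approximated through the product $A_{m}$ of the first $m$ transition matrices. For matrices with finite integrable entries, Krivulin \cite{Krivulin} proved that the upper bound $\E\|A_{m}\|/m$, where $\|\cdot\|$ is the largest entry, has error at most $C/m$ with an explicit constant $C$. His test system has independent and identically distributed (i.i.d.) entries, and the means he lists suggest that much more can be had from the same data. The bound for $m=3$ misses $\lambda$ by $0.096$, whereas $\E\|A_{3}\|-\E\|A_{2}\|$ misses it by $0.0007$. We ask how much of this gain can be guaranteed for i.i.d.\ entries with an arbitrary distribution in an arbitrary dimension $n$.

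The answer depends on how fast the system forgets its initial state. Forgetting through products of rank one was introduced by Mairesse \cite{Mairesse}, shown to be generic by Merlet \cite{Merlet}, and applied to bounds on $\lambda$ in \cite{GHM}. The speed is then governed by the probability of a rank-one product, which depends on the distribution. The system with i.i.d.\ entries is also known as the front model of Brunet and Derrida \cite{BD}, or last passage percolation on the complete graph. Its genealogy has been found for the Gumbel distribution \cite{CortinesGenealogy}. To our knowledge, the best estimate valid for all distributions is that of Comets, Quastel and Ram\'{\i}rez \cite[Proposition~2.1]{CQR}. They bound the distance to stationarity after $m$ steps by $(1-n^{-n})^{m}$, and remark that this is not sharp.

In this paper, we reduce the time scale $n^{n}$ to an almost linear one, and show that only logarithmic factors remain to be gained. Let $r_{m}$ be the probability that $A_{m}$ does not have rank one. We prove that, for all $m$,
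$$
\exp\left(-\frac{2m\ln^{2}n}{n}\right)
\leq
\sup r_{m}
\leq
5n^{2}\exp\left(-\frac{\kappa m}{n\ln^{3}n}\right),
$$
where the supremum is over all distributions of the i.i.d.\ real entries, and $\kappa>0$ is an absolute constant. The right inequality holds for all $n\geq2$, and the left one for all sufficiently large $n$. For entries with a finite mean, the same two estimates hold, up to absolute factors, for the worst error of $\E\|A_{m+1}\|-\E\|A_{m}\|$ measured in units of $C$. The value we obtain for $\kappa$ is very small, and so we also give a bound with time scale $240n^{2}$.

After some preliminaries, we reduce the error analysis to an estimate of $r_{m}$. We then show, in two stages, that optimal paths merge. Finally, we derive the error bounds and construct the example that limits them.

\section{Idempotent Algebra and an Auxiliary Inequality}

We write $x\oplus y=\max(x,y)$ and $x\otimes y=x+y$, so that matrices are multiplied by the rule $(A\otimes B)_{ij}=\max_{k}(a_{ik}+b_{kj})$. An empty product is the identity matrix, which has $0$ on the diagonal and $-\infty$ elsewhere. All other matrices and vectors have real entries. The symbol $\|\cdot\|$ stands for the largest entry, and $\bm{0}$ for the column of zeros. Powers and products of numbers written without $\otimes$ have their ordinary meaning.

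A matrix $A$ has \emph{rank one} if $a_{ij}=u_{i}+v_{j}$ for some real $u_{i}$ and $v_{j}$. These matrices form a closed set, and a product has rank one as soon as one of its factors does.

The next inequality turns a lower bound on a covariance into a contraction. It is an estimate of Hellinger type, and the use of square roots of martingales in this role goes back to Kakutani \cite{Kakutani}.

\begin{lemma}\label{L-root}
Let $G\geq0$, $D\in[0,1]$ and $Z$ be bounded random variables, and let $w\geq1$ be a number such that
$$
\E Z=0,
\qquad
\E Z^{2}\leq w,
\qquad
Z\leq w,
\qquad
\E[GZ]\geq\E[GD].
$$
Then
$$
\E\left[\sqrt{G}\exp\left(\frac{D-1/6}{48w}\right)\right]\leq\sqrt{\E G}.
$$
In particular, if $D=1$, then $e^{1/(60w)}\,\E\sqrt{G}\leq\sqrt{\E G}$.
\end{lemma}

\begin{proof}
Put $\theta=1/(24w)$ and $Y=\theta Z/(1+\theta D)$. By assumption,
$$
\E[G(1+\theta D)(1-Y)]=\E[G(1+\theta D-\theta Z)]\leq\E G.
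$$
Since $Y\leq1/2$, we have
$$
\frac{1}{1-Y}\leq1+Y+2Y^{2}\leq1+\theta Z+\theta^{2}|Z|+2\theta^{2}Z^{2}.
$$
The mean of the right side is at most $1+3\theta^{2}w\leq e^{\theta/8}$. The Cauchy--Schwarz inequality now gives
$$
\E\sqrt{G(1+\theta D)}\leq e^{\theta/16}\sqrt{\E G}.
$$
The claim follows, because $\ln(1+\theta D)\geq\theta(D-1/48)$ and $1/48+1/8<1/6$.
\end{proof}

\section{Stochastic Systems with I.I.D.\ Entries}

Let $n\geq2$, and let $A(k)=(a_{ij}(k))$, $k=1,2,\ldots$, be $(n\times n)$-matrices. Throughout the paper, all the entries $a_{ij}(k)$ are independent real random variables with a common distribution function $F$. The state vector obeys the equation
\begin{equation}\label{E-system}
\bm{x}(k)=A^{\top}(k)\otimes\bm{x}(k-1).
\end{equation}
We put
$$
A_{m}=A(1)\otimes\cdots\otimes A(m),
\qquad
r_{m}=\PP\{A_{m}\text{ does not have rank one}\}.
$$
Here $r_{0}=1$, and independence implies that $r_{l+m}\leq r_{l}r_{m}$.

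Suppose that $F$ has a finite mean. By the subadditive ergodic theorem \cite{Kingman}, both $\|\bm{x}(m)\|/m$, with probability 1 (w.p.~1), and $\E\|A_{m}\|/m$ tend to a constant $\lambda$. For our systems, the error estimate in \cite[Lemma~5]{Krivulin} reads
$$
e_{m}=\frac{1}{m}\E\|A_{m}\|-\lambda\leq\frac{C}{m},
\qquad
C=\E\|A_{1}\|-\E a_{11}(1).
$$
We are interested in the differences
$$
\Delta_{m}=\E\|A_{m+1}\|-\E\|A_{m}\|,
\qquad
m\geq0,
$$
which are related to $e_{m}$ by the identity
\begin{equation}\label{E-sum}
me_{m}=\sum_{k=0}^{m-1}(\Delta_{k}-\lambda).
\end{equation}

As an illustration, take the test system of \cite{Krivulin}, in which $n=2$ and the entries are exponential with mean $1$. Its growth rate $\lambda=407/228\approx1.7851$ was found in \cite{Olsder} from the difference of the two coordinates, and the same approach yields $\Delta_{m}$.

Let $\bm{x}(0)=\bm{0}$ and $s_{k}=\exp(-|x_{1}(k)-x_{2}(k)|)$. Given $\bm{x}(k)$, the two variables $x_{j}(k+1)-\|\bm{x}(k)\|$ are independent, with distribution function $(1-e^{-y})(1-s_{k}e^{-y})$, $y\geq0$. With the notation $g_{k}=\E[s_{k}(2-s_{k})]/3$, integration gives
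$$
\Delta_{k}=\frac{3}{2}+\frac{2}{3}\E s_{k}-\frac{1}{12}\E s_{k}^{2},
\qquad
\E s_{k+1}=\frac{1}{2}-\frac{g_{k}}{6},
\qquad
\E s_{k+1}^{2}=\frac{1}{3}-\frac{g_{k}}{6}.
$$
Hence $g_{k+1}=2/9-g_{k}/18$ with $g_{0}=1/3$, and
$$
\Delta_{m}=\frac{407}{228}+\frac{49}{228}\left(-\frac{1}{18}\right)^{m},
\qquad
m\geq1.
$$
By (\ref{E-sum}), $me_{m}\to1243/4332$. Thus the error $e_{m}$ has exact order $1/m$, while the differences converge geometrically. The first values are compared in Table~\ref{T-test}.

\begin{table}[!ht]
\begin{center}
\begin{tabular}{||c|c|c|c|c||}
\hline\hline
$m$ & $1$ & $2$ & $3$ & $4$ \\
\hline
$\E\|A_{m}\|/m$ & 2.0833 & 1.9282 & 1.8807 & 1.8568 \\
\hline
$\Delta_{m-1}$ & 2.0833 & 1.7731 & 1.7858 & 1.7851 \\
\hline\hline
\end{tabular}
\caption{Two approximations of $\lambda$ for the test system.}\label{T-test}
\end{center}
\end{table}

\section{Lower and Upper Bounds}

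Assume that $F$ has a finite mean, and define
\begin{align*}
L_{m}&=\E\min_{i}\left[(A_{m+1}\otimes\bm{0})_{i}-(A_{m}\otimes\bm{0})_{i}\right],\\
U_{m}&=\E\max_{i}\left[(A_{m+1}\otimes\bm{0})_{i}-(A_{m}\otimes\bm{0})_{i}\right].
\end{align*}
Bounds of this kind belong to the coupling approach of \cite{GHM}, and we claim no novelty for them. Their role is to link the differences with the probability $r_{m}$.

\begin{lemma}\label{L-bounds}
For any integer $m\geq0$, both $\lambda$ and $\Delta_{m}$ lie in $[L_{m},U_{m}]$, and
\begin{equation}\label{I-gap}
U_{m}-L_{m}\leq3Cr_{m}.
\end{equation}
\end{lemma}

\begin{proof}
Take $k\geq m$, and put $B=A(k-m+1)\otimes\cdots\otimes A(k)$ and $\bm{y}=A(k+1)\otimes\bm{0}$. Let $\alpha$ and $\beta$ be the least and the greatest of the numbers $(B\otimes\bm{y})_{i}-(B\otimes\bm{0})_{i}$. Then $\E\alpha=L_{m}$, $\E\beta=U_{m}$, and
$$
\alpha\otimes B\otimes\bm{0}\leq B\otimes\bm{y}\leq\beta\otimes B\otimes\bm{0}.
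$$
Multiplication by $\bm{0}^{\top}\otimes A_{k-m}$ from the left gives $\alpha\leq\|A_{k+1}\|-\|A_{k}\|\leq\beta$. Therefore $\Delta_{k}\in[L_{m},U_{m}]$ for all $k\geq m$. The same is true of $\lambda$, which is the Ces\`aro limit of $\Delta_{k}$.

Both $\alpha$ and $\beta$ lie between $\min_{i}y_{i}$ and $\max_{i}y_{i}$, and they coincide if $B$ has rank one. Since $B$ and $\bm{y}$ are independent,
$$
U_{m}-L_{m}
\leq
r_{m}\,\E\left[\max_{i}y_{i}-\min_{i}y_{i}\right]
=
r_{m}\int\left(1-(1-F^{n})^{n}-F^{n^{2}}\right)dx.
$$
We compare the last integral with $C=\int(F-F^{n^{2}})\,dx$. Where $F\leq1/2$, we have $1-(1-F^{n})^{n}\leq nF^{n}\leq F$. Where $F>1/2$, we have $1-F\leq2F(1-F)\leq2(F-F^{n^{2}})$, and so $1-F^{n^{2}}\leq3(F-F^{n^{2}})$. This proves (\ref{I-gap}).
\end{proof}

\section{A Bound on the Number of Families}

In this section and the next one, $F$ is continuous, and $\bm{x}(0)$ is a fixed vector with distinct coordinates. No moments are assumed. For every $t\geq1$, the $n^{2}$ sums $x_{i}(t-1)+a_{ij}(t)$ are then distinct w.p.~1.

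We call a pair $(t,j)$ a \emph{node} at time $t$, and $x_{j}(t)$ its \emph{height}. The \emph{parent} of $(t,j)$ is the node $(t-1,i)$ that maximizes $x_{i}(t-1)+a_{ij}(t)$. An optimal path passes from each node to its parent. Hence, for $t\leq T$, the ancestor of $(T,v)$ at time $t$ is given by the unique index $k$ that maximizes
\begin{equation}\label{E-ancestor}
x_{k}(t)+(A(t+1)\otimes\cdots\otimes A(T))_{kv}.
\end{equation}

The node $(0,b)$ and its descendants form \emph{family} $b$. Let $N_{b}(t)$ be the number of its members at time $t$. The family \emph{survives} to time $t$ if $N_{b}(t)\geq1$. The number of such families is denoted by $K(t)$, and it does not increase with $t$.

Let $\F_{t}$ be the $\sigma$-field generated by $A(1),\ldots,A(t)$. For a fixed horizon $T$, we use the martingales
$$
\Pi_{b}(t)=\E[N_{b}(T)\mid\F_{t}],
\qquad
0\leq t\leq T.
$$
As they add up to $n$, we have
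\begin{equation}\label{I-start}
\sum_{b=1}^{n}\sqrt{\Pi_{b}(0)}\leq n.
\end{equation}

We shall rearrange the entries within one column of one matrix. In each case, the law of the modified sequence of matrices is absolutely continuous with respect to the original law, so that ties still have probability zero.

\begin{lemma}\label{L-change}
Let $1\leq t\leq T$. Suppose that column $j$ of $A(t)$ is changed so that the height of $(t,j)$ does not decrease, and this node ends up outside family $b$. Then family $b$ gains no members at time $T$, and it loses all those that descended from $(t,j)$ before the change.
\end{lemma}

\begin{proof}
The other nodes at time $t$ keep their heights and families. In (\ref{E-ancestor}), only the term with $k=j$ is affected, and it does not decrease. Thus the new maximizer is either $j$ or the old one, and it is $j$ if the old one was $j$.
\end{proof}

The first stage of the argument shows that only $O(\ln n)$ families are left, on average, after $n$ steps.

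\begin{lemma}\label{L-families}
For any integer $T$ with $1\leq T\leq n$, it holds that
$$
\E K(T)\leq\frac{500\,n\ln n}{T}.
$$
\end{lemma}

\begin{proof}
Call a family \emph{strong} at a given time if, for some $k$, it contains more than half of the $k$ highest nodes at that time. Otherwise, call it \emph{weak}. If $2^{l}\leq k<2^{l+1}$, such a strong family has more than $2^{l-1}$ members among the $\min(n,2^{l+1})$ highest nodes, and at most three families can do so. Hence, at any time, there are at most $3(1+\log_{2}n)\leq6\log_{2}n$ strong families.

Let us fix $\F_{t-1}$ and a family $b$ that is weak at time $t-1$, and write $x_{i}=x_{i}(t-1)$. The $l$th highest member of the family has at least $l$ nonmembers above it. We pair it with the $l$th highest nonmember. Let $\sigma$ be the permutation of indices that exchanges the nodes in every pair and fixes the rest. Then $x_{\sigma(i)}>x_{i}$ for every member $i$.

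We say that a column $\bm{a}$ \emph{chooses} $b$ if $X=\max_{i}(x_{i}+a_{i})$ is attained at a member $p$ of the family. In that case,
$$
x_{\sigma(p)}+a_{p}>X,
\qquad
x_{i}+a_{\sigma(i)}<x_{\sigma(i)}+a_{\sigma(i)}\leq X
\quad
\text{for every member $i$}.
$$
Thus the permuted column $\sigma\bm{a}$ produces a greater height and does not choose $b$.

Denote the columns of $A(t)$ by $\bm{a}_{j}$. Let $\E'$ be the expectation given $\F_{t-1}$ and the unordered pairs $\{\bm{a}_{j},\sigma\bm{a}_{j}\}$, $j=1,\ldots,n$. Call $j$ \emph{active} if an element of its pair chooses $b$, and let $W_{b}(t)$ be the number of active indices. For an active $j$, put $\xi_{j}=1$ if $\bm{a}_{j}$ itself chooses $b$, and $\xi_{j}=-1$ otherwise. Under $\E'$, these are independent symmetric signs, and they are independent of the inactive columns and the later matrices. In particular,
\begin{equation}\label{E-active}
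N_{b}(t)\leq W_{b}(t),
\qquad
\E'N_{b}(t)=W_{b}(t)/2.
\end{equation}

Let $N^{(j)}$ count the members of family $b$ at time $T$ that descend from $(t,j)$. It vanishes unless $j$ is active and $\xi_{j}=1$. By Lemma~\ref{L-change}, switching $\xi_{j}$ from $1$ to $-1$ reduces $N_{b}(T)$ by at least $N^{(j)}$. Therefore $\E'[N_{b}(T)\xi_{j}]\geq\E'N^{(j)}$. For the sum $Z$ of all the signs, we obtain
$$
\E'[\Pi_{b}(t)Z]=\E'[N_{b}(T)Z]\geq\E'N_{b}(T)=\E'\Pi_{b}(t).
$$
If $W_{b}(t)\geq1$, then Lemma~\ref{L-root} applies under $\E'$ with $G=\Pi_{b}(t)$, $D=1$ and $w=W_{b}(t)$.

Set $W_{b}(t)=0$ when family $b$ is strong at time $t-1$. Define $v_{b}(t)=1/W_{b}(t)$ if $W_{b}(t)\geq1$, and $v_{b}(t)=0$ otherwise. Lemma~\ref{L-root} and Jensen's inequality give, in all cases,
$$
\E\left[\sqrt{\Pi_{b}(t)}\,e^{v_{b}(t)/60}\,\Big|\,\F_{t-1}\right]\leq\sqrt{\Pi_{b}(t-1)}.
$$
We iterate this inequality and use (\ref{I-start}). With $V_{b}=v_{b}(1)+\cdots+v_{b}(T)$, the result is
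\begin{equation}\label{I-V}
\sum_{b=1}^{n}\E\left[\sqrt{N_{b}(T)}\,e^{V_{b}/60}\right]\leq n.
\end{equation}

Now we count the families that survive to time $T$. By (\ref{I-V}), the mean number of those with $V_{b}>60\ln n$ is at most $1$. At most $12\log_{2}n$ families are strong at half or more of the times $0,\ldots,T-1$.

Every remaining survivor has $W_{b}(t)\geq1$ for at least $T/2$ values of $t$, by (\ref{E-active}). For such a family, the Cauchy--Schwarz inequality yields
$$
\sum_{t=1}^{T}W_{b}(t)\geq\frac{(T/2)^{2}}{V_{b}}\geq\frac{T^{2}}{240\ln n}.
$$
On the other hand, (\ref{E-active}) shows that $\sum_{b,t}\E W_{b}(t)\leq2nT$. Consequently,
$$
\E K(T)\leq1+12\log_{2}n+\frac{480\,n\ln n}{T}\leq\frac{500\,n\ln n}{T},
$$
where the last step uses $T\leq n$ and $1+12\log_{2}n\leq19\ln n$.
\end{proof}

\section{Extinction of All Families but One}

The preceding argument does not affect strong families, of which there may be several. To remove them, we use the chance that the highest node captures an optimal path.

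Let $h(t)$ be the index of the highest node at time $t-1$. Put $\chi_{b}(t)=1$ if that node is outside family $b$, and $\chi_{b}(t)=0$ otherwise. Clearly,
\begin{equation}\label{I-chi}
\chi_{b}(t)+\chi_{b'}(t)\geq1
\quad
\text{for $b\neq b'$}.
\end{equation}

Let $\bm{c}(t)$ be the vector of column maxima $c_{j}(t)=\max_{i}a_{ij}(t)$. Denote by $\eta_{j}(t)$ the indicator of the event that the maximum of column $j$ is in row $h(t)$. Given $\F_{t-1}$, $\bm{c}(t)$ and all later matrices, the variables $\eta_{1}(t),\ldots,\eta_{n}(t)$ are independent, each with mean $1/n$. The estimate in \cite{CQR} comes from waiting until all $n$ of them equal $1$ at once. We shall use them one at a time, and only for the columns that matter in the distant future.

To describe these columns, restart system (\ref{E-system}) at time $t$ from the vector $\bm{c}(t)$. For $s\geq t$, let $J(t,s)$ be the set of families of the restarted system that survive to time $s$. In other words, $J(t,s)$ consists of the indices $j$ that maximize
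\begin{equation}\label{E-restart}
c_{j}(t)+(A(t+1)\otimes\cdots\otimes A(s))_{jv}
\end{equation}
for some $v$. These sets are nonempty, they shrink as $s$ grows, and $J(t,t)=\{1,\ldots,n\}$.

\begin{lemma}\label{L-capture}
Let $1\leq t\leq T$, and let $J$ be a random set of indices determined by $\bm{c}(t),A(t+1),\ldots,A(T)$. On the event $\chi_{b}(t)=1$, it holds that
$$
\E\Big[N_{b}(T)\sum_{j\in J}\big(1-n\eta_{j}(t)\big)\,\Big|\,\F_{t-1}\Big]
\geq
\E\big[N_{b}(T)\,\mathbf{1}\{J\supseteq J(t,T)\}\,\big|\,\F_{t-1}\big].
$$
\end{lemma}

\begin{proof}
We condition on $\F_{t-1}$ throughout, and write $N=N_{b}(T)$. Let $S_{j}$ be the operation that exchanges the largest entry in column $j$ of $A(t)$ with the entry of that column in row $h(t)$. By symmetry, the modified sequence has the law of the original one conditioned on $\eta_{j}(t)=1$. Thus $\E[\Phi\circ S_{j}]=n\E[\Phi\,\eta_{j}(t)]$ for any bounded function $\Phi$ of the matrices. Since $S_{j}$ leaves $J$ unchanged, the left side of the required inequality is equal to
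$$
\E\sum_{j\in J}(N-N\circ S_{j}).
$$

After $S_{j}$ is applied, the node $(t,j)$ has parent $(t-1,h(t))$, which is outside family $b$. Its height becomes $\|\bm{x}(t-1)\|+c_{j}(t)$, which is no less than before. By Lemma~\ref{L-change}, the difference $N-N\circ S_{j}$ is the number of members lost at time $T$. It therefore suffices to show that each member $(T,v)$ is lost under some $S_{j}$ with $j\in J(t,T)$.

Take the index $j$ that maximizes (\ref{E-restart}) for this $v$ and $s=T$. After $S_{j}$ is applied, we have $x_{k}(t)\leq\|\bm{x}(t-1)\|+c_{k}(t)$ for all $k$, with equality for $k=j$. Hence $j$ also maximizes (\ref{E-ancestor}). The node $(T,v)$ now descends from $(t,j)$, and so it has left family $b$.
\end{proof}

From now on, we use the notation
\begin{equation}\label{E-tau}
\tau=\min\left(240\,n^{2},\;10^{12}\,n\ln^{3}n\right).
\end{equation}

\begin{lemma}\label{L-one}
For any integer $T\geq1$, it holds that
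$$
\PP\{K(T)>1\}\leq2ne^{-2T/\tau}.
$$
\end{lemma}

\begin{proof}
We begin with the first term in (\ref{E-tau}). Given $\F_{t-1}$, the variable $Z=\sum_{j=1}^{n}(1-n\eta_{j}(t))$ has mean $0$ and variance $n(n-1)$, and it does not exceed $n$. If $\chi_{b}(t)=1$, then Lemma~\ref{L-capture} with $J=\{1,\ldots,n\}$ allows us to apply Lemma~\ref{L-root} with $G=\Pi_{b}(t)$, $D=1$ and $w=n^{2}$. If $\chi_{b}(t)=0$, we use Jensen's inequality. As in (\ref{I-V}), we arrive at
$$
\sum_{b=1}^{n}\E\left[\sqrt{N_{b}(T)}\exp\left(\frac{1}{60n^{2}}\sum_{t=1}^{T}\chi_{b}(t)\right)\right]\leq n.
$$
If two families survive, one of them has $\sum_{t}\chi_{b}(t)\geq T/2$ by (\ref{I-chi}). Hence $\PP\{K(T)>1\}\leq ne^{-T/(120n^{2})}$.

To obtain the second term, we reduce the variance by means of Lemma~\ref{L-families}. Put $H=10^{4}\ln n$. The vector $\bm{c}(t)$ has distinct coordinates w.p.~1 and is independent of the later matrices, so that lemma gives
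\begin{equation}\label{I-J}
\E|J(t,s)|\leq\frac{Hn}{20(s-t)},
\qquad
1\leq s-t\leq n.
\end{equation}
Call a time $t$ \emph{regular} if $|J(t,t+n)|\leq H$. By Markov's inequality, this event has probability at least $19/20$. Set $J(t)=J(t,t+n)$ for regular $t$, and $J(t)=\varnothing$ otherwise.

Suppose first that $T=2nq$, and divide the times $1,\ldots,T$ into $q$ blocks of length $2n$. Consider a block $t_{0}+1,\ldots,t_{0}+2n$ with first half $I=\{t_{0}+1,\ldots,t_{0}+n\}$. For a family $b$, define the $\F_{t_{0}+2n}$-measurable variables
$$
Z=\sum_{t\in I}\chi_{b}(t)\sum_{j\in J(t)}\left(\frac{1}{n}-\eta_{j}(t)\right),
\qquad
D=\frac{1}{n}\sum_{t\in I}\chi_{b}(t)\,\mathbf{1}\{t\text{ is regular}\}.
$$
Let $\E_{0}$ be the expectation given $\F_{t_{0}}$. Then $\E_{0}Z=0$ and $0\leq D\leq1$. For regular $t\in I$, we have $J(t)\supseteq J(t,T)$, because $t+n\leq T$. Summing the inequalities of Lemma~\ref{L-capture} over $t\in I$, we get
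\begin{equation}\label{I-cov}
\E_{0}[\Pi_{b}(t_{0}+2n)Z]\geq\E_{0}[\Pi_{b}(t_{0}+2n)D].
\end{equation}

Let us estimate the second moment of $Z$. We have $-M\leq Z\leq H$, where
$$
M=\sum_{t\in I}M(t),
\qquad
M(t)=\sum_{j\in J(t)}\eta_{j}(t).
$$
Given $\F_{t-1}$ and $J(t)$, the variable $M(t)$ is binomial with mean at most $\min(1,H/n)$. Therefore
$$
\E[M(t)\mid\F_{t-1}]\leq H/n,
\qquad
\E_{0}M(t)^{2}\leq2H/n.
$$
For $t<s$ in $I$, the inclusion $J(t)\subseteq J(t,s-1)$ shows that
$$
M(t)\leq\sum_{j\in J(t,s-1)}\eta_{j}(t).
$$
Unlike $M(t)$, the right side is $\F_{s-1}$-measurable. Its mean under $\E_{0}$ is $\E|J(t,s-1)|/n$. This mean is at most $H/(s-t)$, trivially if $s=t+1$, and by (\ref{I-J}) otherwise. Conditioning on $\F_{s-1}$, we find that
$$
\E_{0}[M(t)M(s)]\leq\frac{H^{2}}{n(s-t)}.
$$
It follows that
$$
\E_{0}Z^{2}\leq H^{2}+\E_{0}M^{2}\leq H^{2}+2H+2H^{2}(1+\ln n)\leq8H^{2}\ln n.
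$$

In view of (\ref{I-cov}), Lemma~\ref{L-root} applies under $\E_{0}$ with $G=\Pi_{b}(t_{0}+2n)$ and $w=8H^{2}\ln n$. Write $D_{b,l}$ for the variable $D$ of family $b$ in block $l$. Iteration over the blocks, together with (\ref{I-start}), gives
$$
\sum_{b=1}^{n}\E\left[\sqrt{N_{b}(T)}\exp\left(\frac{1}{48w}\sum_{l=1}^{q}\Big(D_{b,l}-\frac{1}{6}\Big)\right)\right]\leq n.
$$
Thus the probability that some surviving family has $\sum_{l}D_{b,l}\geq q/3$ is at most $ne^{-q/(288w)}$.

Let $R_{l}$ be the fraction of regular times in the first half of block $l$. It depends only on the matrices of that block, so $R_{1},\ldots,R_{q}$ are independent. They take values in $[0,1]$ and have means at least $19/20$. By Hoeffding's inequality \cite{Hoeffding}, $\sum_{l}R_{l}\geq2q/3$ outside an event of probability at most $e^{-q/8}$.

By (\ref{I-chi}), we have $D_{b,l}+D_{b',l}\geq R_{l}$ for $b\neq b'$. Hence, if $\sum_{l}R_{l}\geq2q/3$ and two families survive, one of them has $\sum_{l}D_{b,l}\geq q/3$. We conclude that
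$$
\PP\{K(2nq)>1\}\leq(n+1)e^{-q/(288w)}.
$$
This bound is also true for $q=0$. For an arbitrary $T$, we take $q=\lfloor T/(2n)\rfloor$ and use the monotonicity of $K$ to get $\PP\{K(T)>1\}\leq2ne^{-T/(576nw)}$. Since $1152\,nw\leq10^{12}\,n\ln^{3}n$, the proof is complete.
\end{proof}

\section{Upper Bounds on the Error}

We now return to an arbitrary distribution, with $\tau$ still given by (\ref{E-tau}).

\begin{theorem}\label{T-upper}
For any $n\geq2$, any distribution of the i.i.d.\ real entries, and any integer $m\geq0$, it holds that
$$
r_{m}\leq5n^{2}e^{-m/\tau}.
$$
\end{theorem}

\begin{proof}
The claim is trivial for $m\leq1$. Let $m\geq2$ and $T=\lfloor m/2\rfloor$, and assume first that $F$ is continuous. Write $A_{2T}=B\otimes B'$, where $B=A_{T}$ and $B'$ is the product of the next $T$ matrices. The factors are independent, and each of their rows and columns has distinct entries w.p.~1. Let $k(i,j)$ be the index that maximizes $b_{ik}+b'_{kj}$, which is unique w.p.~1.

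Take row $i$ of $B$ as the initial vector, and run the system with the matrices $A(T+1),\ldots,A(2T)$. The final node $j$ belongs to family $k(i,j)$. By Lemma~\ref{L-one}, outside an event of probability at most $2ne^{-2T/\tau}$, the index $k(i,j)$ is the same for all $j$.

Next, take column $j$ of $B'$ as the initial vector, and use the matrices $A^{\top}(T),\ldots,A^{\top}(1)$, whose entries are again i.i.d. The same lemma shows that $k(i,j)$ is the same for all $i$, with the same bound on the exceptional probability.

Outside the union of these $2n$ events, $k(i,j)$ is a single index $k$. Then $(A_{2T})_{ij}=b_{ik}+b'_{kj}$ for all $i$ and $j$, so that $A_{2T}$ has rank one. Therefore
$$
r_{m}\leq r_{2T}\leq4n^{2}e^{-(m-1)/\tau}\leq5n^{2}e^{-m/\tau}.
$$

For a general $F$, add to the entries independent uniform variables on $[0,1]$ multiplied by $\epsilon>0$. The perturbed entries have a continuous distribution, and the perturbed product tends to $A_{m}$ as $\epsilon\to0$. The matrices that do not have rank one form an open set, and so the bound passes to the limit by Fatou's lemma.
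\end{proof}

\begin{corollary}\label{C-error}
If the entries have a finite mean, then, for any integer $m\geq1$,
$$
|\Delta_{m}-\lambda|\leq U_{m}-L_{m}\leq15\,Cn^{2}e^{-m/\tau}.
$$
Moreover, there is a number $d\in[0,C]$, independent of $m$, such that
$$
\left|e_{m}-\frac{d}{m}\right|\leq\frac{15\,Cn^{2}(1+\tau)}{m}\,e^{-m/\tau}.
$$
\end{corollary}

\begin{proof}
The first statement combines Lemma~\ref{L-bounds} with Theorem~\ref{T-upper}. For the second one, put $d=\sum_{k\geq0}(\Delta_{k}-\lambda)$, and use (\ref{E-sum}) with the inequality $\sum_{k\geq m}e^{-k/\tau}\leq(1+\tau)e^{-m/\tau}$. Since $0\leq me_{m}\leq C$, the limit $d$ lies in $[0,C]$.
\end{proof}

The theorem also bounds the speed of convergence to stationarity. Let $\bar{\bm{x}}(m)$ be the vector with coordinates $x_{i}(m)-\|\bm{x}(m)\|$. These vectors form a Markov chain with a unique stationary law \cite[Section~2]{CQR}.

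\begin{corollary}\label{C-mixing}
For any distribution of the entries and any initial vector, the total variation distance between the law of $\bar{\bm{x}}(m)$ and the stationary law is at most $5n^{2}e^{-m/\tau}$.
\end{corollary}

\begin{proof}
Run a stationary copy of the chain with the same matrices. If $A_{m}$ has rank one, then $\bar{\bm{x}}(m)$ does not depend on the initial vector, and the two copies agree.
\end{proof}

\section{Lower Bounds on the Error}

It remains to show that the time scale cannot be much shorter. We take entries equal to $0$ or $1$, with about $\ln n$ ones in a matrix. Nearly every matrix then contains a one, but a path can seldom collect two of them in succession. As a result, the norm grows at every other step, and the system remembers the parity of time.

The growth rate for entries $0$ and $1$ is studied in \cite{BD,CQR,CortinesFront}, and the renewal structure used below is familiar from that work. Here we need the speed of convergence, uniformly in $m$.

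\begin{theorem}\label{T-lower}
Let $n$ be sufficiently large, and put $\delta=(\ln^{2}n)/n$. Suppose that each entry is equal to $1$ with probability $p=(\ln n)/n^{2}$, and to $0$ otherwise. Then $C\leq1$ and, for all integers $m\geq0$,
$$
U_{m}-L_{m}\geq|\Delta_{m}-\lambda|\geq\frac{1}{3}e^{-2\delta m},
\qquad
r_{m}\geq e^{-2\delta m}.
$$
For $\bm{x}(0)=\bm{0}$, the distance in Corollary~\ref{C-mixing} is also at least $e^{-2\delta m}/3$.
\end{theorem}

\begin{proof}
Clearly, $C\leq\E\|A_{1}\|\leq1$. Let $\bm{x}(0)=\bm{0}$, so that $\|\bm{x}(k)\|=\|A_{k}\|$. At each step, the norm grows by $0$ or $1$, and every coordinate of $\bm{x}(k)$ is at least $\|\bm{x}(k-1)\|$. If the norm does not grow, all coordinates become equal, and the system starts afresh. Such steps therefore form a renewal process.

Let $u_{k}$ be the probability of a renewal at time $k$, with $u_{0}=1$. Then $\Delta_{m}=1-u_{m+1}$. The first renewal time exceeds $l$ with probability $q_{l}=\PP\{\|A_{l}\|=l\}$, and the renewal equation takes the form
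\begin{equation}\label{E-renewal}
\sum_{k\geq0}u_{k}z^{k}=\frac{1}{(1-z)Q(z)},
\qquad
Q(z)=\sum_{l\geq0}q_{l}z^{l},
\qquad
|z|<1.
\end{equation}

We have $q_{0}=1$ and $1-q_{1}=(1-p)^{n^{2}}\leq1/n$. Counting the paths that consist of $l$ ones gives $q_{l}\leq n^{l+1}p^{l}=n((\ln n)/n)^{l}$. Thus, for large $n$, the function $Q$ is analytic in a neighbourhood of the disc $|z|\leq3$. Uniformly in this disc, as $n\to\infty$,
\begin{equation}\label{E-Q}
Q(z)=1+z+q_{2}z^{2}+o(\delta),
\qquad
0\leq q_{2}\leq\delta.
\end{equation}
The mean time between renewals is $Q(1)$, so $\lambda=1-1/Q(1)$ by the elementary renewal theorem.

On the circle $|z|=2$, we have $|1+z|\geq1$. By Rouch\'e's theorem, $Q$ has exactly one zero $z_{0}$ in the disc $|z|\leq2$, and this zero is simple. From (\ref{E-Q}), we first get $z_{0}=-1+O(\delta)$, and then $|1+z_{0}|\leq(1+o(1))\delta$. Hence $|z_{0}|\leq e^{2\delta}$ for large $n$. Cauchy's estimate gives $Q'(z_{0})=1+O(\delta)$.

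We extract $u_{k}$ from (\ref{E-renewal}) and move the contour past the poles $1$ and $z_{0}$:
$$
u_{k}
=
\frac{1}{Q(1)}
-
\frac{z_{0}^{-k}}{z_{0}(1-z_{0})Q'(z_{0})}
+
\frac{1}{2\pi i}\oint_{|z|=2}\frac{dz}{(1-z)Q(z)z^{k+1}}.
$$
If $Q(z)$ is replaced by $1+z$, the integral vanishes, as one sees by enlarging the circle. By (\ref{E-Q}), the integral is therefore $O(\delta2^{-k})$. Since $|z_{0}|<2$, we obtain, uniformly in $m$,
$$
\lambda-\Delta_{m}
=
u_{m+1}-\frac{1}{Q(1)}
=
\left(\frac{1}{2}+O(\delta)\right)z_{0}^{-m-1}.
$$
This gives $|\Delta_{m}-\lambda|\geq e^{-2\delta m}/3$ for large $n$. The bound on $U_{m}-L_{m}$ follows from Lemma~\ref{L-bounds}.

By the same lemma, for every integer $k\geq1$,
$$
3r_{m}^{k}\geq3Cr_{km}\geq|\Delta_{km}-\lambda|\geq\frac{1}{3}e^{-2\delta km}.
$$
Taking $k$th roots and letting $k\to\infty$, we get $r_{m}\geq e^{-2\delta m}$.

Finally, the function $\psi(\bm{x})=\E\|A_{1}^{\top}\otimes\bm{x}\|-\|\bm{x}\|$ takes values in $[0,1]$, and $\E\psi(\bar{\bm{x}}(m))=\Delta_{m}$. By Corollaries~\ref{C-error} and \ref{C-mixing}, its stationary mean is $\lambda$. The total variation distance is thus at least $|\Delta_{m}-\lambda|$.
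\end{proof}

Theorems~\ref{T-upper} and \ref{T-lower} together determine the exponent of the worst memory loss time.

\begin{corollary}
Let $m(n)$ be the least $m$ such that $A_{m}$ has rank one with probability at least $1/2$ for every distribution of the i.i.d.\ real entries. Then $m(n)=O(n\ln^{4}n)$, and $m(n)\geq n/(3\ln^{2}n)$ for all sufficiently large $n$. In particular, $m(n)=n^{1+o(1)}$.
\end{corollary}

The geometric accuracy seen in the test system is thus shared by all integrable distributions, at a rate that depends only on the dimension. In the worst case, however, the error of $\Delta_{m}$ stays above $C/4$ for a number of steps of order $n/\ln^{2}n$. This lower bound concerns the differences and the bounds $L_{m}$ and $U_{m}$, and does not extend to every method of estimating $\lambda$. The exact power of the logarithm in $m(n)$ remains open.

\end{document}
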